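# A Short Proof of the Fundamental Limits of Exact Inference in Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference asks for all the binary labels on the nodes of a graph, given noisy measurements on its edges and possibly on its nodes. Lee, Bello and Honorio (2021) gave a lower bound on the error of every estimator and an upper bound on the error of maximum likelihood. We prove their bounds, with the same constants, by a shorter and more elementary argument. The overlap between the observation laws of two labelings replaces both Assouad's lemma and Bernstein's inequality. This also removes two monotonicity lemmas, one of which had only been checked numerically. The remaining bounds follow from Fano's inequality and one pointwise estimate. One term in the original lower bound with node observations is false as printed, and we prove its corrected form.

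## 1 Introduction

In structured prediction, many labels are predicted together, and a graph records which of them interact. Globerson et al. (2015) proposed a basic model for the inference step. Each node has a hidden sign, each edge reports the product of the signs at its ends, each node reports its own sign, and the reports are corrupted independently. They studied approximate recovery, as did Foster et al. (2018). Bello and Honorio (2019) gave conditions for exact recovery in polynomial time.

The limits that hold without computational constraints were first studied for edge observations. Singer (2011) obtained a necessary condition from Fano's inequality. Abbe et al. (2014) obtained a sufficient condition in terms of the Cheeger constant, and Chen et al. (2016) treated general channels using Hellinger and Kullback–Leibler divergences. With node observations, Esmaeili et al. (2021) found sharp asymptotic thresholds on Erdős–Rényi graphs. Lee, Bello and Honorio (2021), abbreviated LBH below, gave explicit non-asymptotic bounds for every connected graph, with and without node observations.

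The contribution of this paper is a simpler proof of the four theorems of LBH and their corollaries. We keep their numbering. The argument changes in three places.

1. **Degree bounds.** LBH apply Assouad's lemma, which produces a minimum over nodes, and then prove a monotonicity lemma for binomial sums to locate that minimum. We flip one node of maximum degree, and neither lemma is needed.
2. **Maximum likelihood.** LBH apply Bernstein's inequality to three centered sums. To insert the Cheeger constant, they need one of the resulting exponents to be monotone, and they verify this from a plot (their Lemma 8). We bound the overlap already used in item 1 by a product of two powers, which is evidently monotone. All three of their bounds follow from this product.
3. **Entropy bounds.** LBH separate the edge observations that are consistent with a labeling from those that are not, count each class, and compare entropies twice. We use a single bound on the probability of an observation, valid in both classes and used in both regimes.

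The tools are classical. Lemma 1 combines Le Cam's two-point argument (see Yu, 1997) with the Bhattacharyya bound (see Kailath, 1967). For edge observations, the same exponential bound on each cut appears in the proof of Theorem 4.3 of Abbe et al. (2014), so our proof of Theorem 2 is their argument followed by a scalar comparison. The spanning tree in Lemma 3 and the two probability bounds in the proof of Theorem 3 come from LBH, whose constants are defined through them. What we add is the reduction of all four theorems to three short lemmas, in particular the comparison in Lemma 2, and a correction to Theorem 3.

Section 2 sets up the problem. Sections 3 and 4 state the results without and with node observations, and Section 5 concludes. The proofs of the theorems are in the appendix.

## 2 Preliminaries

### 2.1 Exact Inference Problem

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a known connected graph with node set $\{1,\dots,n\}$, $n\ge2$, and $m$ edges. The hidden labeling $y^*$ is uniform on $\{-1,1\}^n$. Given $y^*$, the following observations are independent:

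- For each edge, $X_{ij}=-y_i^*y_j^*$ with probability $p$, and $X_{ij}=y_i^*y_j^*$ otherwise.
- For each node, $c_i=-y_i^*$ with probability $q$, and $c_i=y_i^*$ otherwise.

Here $p,q\in[0,\frac12]$. We store $X$ as an upper triangular matrix that vanishes off $\mathcal E$. The data are $Z=X$ in Regime I and $Z=(X,c)$ in Regime II.

Let $R_1$ and $R_2$ be the minimum of $\mathbb P[\hat y(Z)\ne y^*]$ over all estimators in the two regimes. LBH state their lower bounds for the worst case over a family of distributions. That minimax error is at least $R_1$ or $R_2$, respectively, whether the family contains the model above or all its versions with fixed $y^*$, since a maximum is at least an average. It therefore suffices to bound $R_1$ and $R_2$.

### 2.2 Graph Terminology

Write $\Delta$ for the maximum degree and $\partial S$ for the set of edges with exactly one end in $S\subseteq\mathcal V$. The Cheeger constant is $\phi=\min_{1\le|S|\le n/2}|\partial S|/|S|$. A set and its complement have the same boundary, so

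$$|\partial S|\ge\phi\cdot\min\{|S|,\,n-|S|\}\qquad\text{for all }S\subseteq\mathcal V.\tag{1}$$

We denote by $y^S$ the labeling obtained from $y$ by reversing the signs on $S$. This reverses the product $y_iy_j$ exactly on the edges of $\partial S$.

### 2.3 Other Notation

Logarithms are natural, $0^0=1$, and $0\log0=0$. The symbols $\wedge$, $\vee$ and $\mathbb I[\cdot]$ denote minimum, maximum and indicator, and $H$ denotes Shannon entropy. The function $\eta(a)=-a\log a$ is increasing on $[0,e^{-1}]$. We set

$$H^*(p)=\eta(p)+\eta(1-p),\qquad C(p)=1-\frac{H^*(p)}{\log2},$$

$$\theta_p=1-2p,\qquad \beta_p=2\sqrt{p(1-p)},\qquad \sigma_p=\tfrac43(1-p)(1+4p).$$

## 3 Regime I: Edge Observations Only

### 3.1 Minimax Lower Bound

Let $r=p/(1-p)$ and $B\sim\mathrm{Bin}(m-n+1,\frac12)$. Define

$$\tau(b)=2r^b+\sum_{k=1}^{n-1}\binom nk r^{(\phi\{k\wedge(n-k)\}-b)\vee0},\qquad u(b)=(1-p)^m\,\frac{\tau(b)}{2^n}.$$

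**Theorem 1.** *We have $R_1\ge\max\{f_1,g_1,g_1^*\}$, where*

$$f_1=\frac12\sum_{j=0}^{\Delta}\binom\Delta j\Big[p^j(1-p)^{\Delta-j}\wedge(1-p)^jp^{\Delta-j}\Big],\qquad g_1=\frac{n-1}n-\frac mn\,C(p),$$

$$g_1^*=g_1+\frac{(m\log2-\kappa_1)\vee0}{n\log2}\;\mathbb I\big[(1-p)^m\le e^{-1}\big],\qquad \kappa_1=2^m\,\mathbb E\,\eta(u(B)).$$

The identity $\eta(ab)=a\eta(b)+b\eta(a)$ turns this $\kappa_1$ into the two-term expression of LBH. The proof is in Appendix A.2.

**Corollary 1 (Necessary Condition).** *If $mC(p)\le\frac n2-1$, then $R_1\ge\frac12$.*

*Proof.* The hypothesis says that $g_1\ge\frac12$. ∎

**Remark 1.** Given $X$, the labelings $y$ and $-y$ are equally likely, so in fact $R_1\ge\frac12$ always. The same symmetry shows that the best probability of recovery up to sign is $2(1-R_1)$. By Theorem 1, this is at most $2(1+mC(p))/n$.

### 3.2 Maximum Likelihood Estimator

In this regime, $\hat y_{mle}$ is any maximizer of $y^\top Xy$ over $\{-1,1\}^n$.

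**Theorem 2.** *Let $h_1(p,s)=\exp(-\theta_p^2s/\sigma_p)$. Then $\hat y_{mle}\in\{y^*,-y^*\}$ with probability at least*

$$1-\sum_{k=1}^{\lfloor n/2\rfloor}\binom nk h_1(p,\phi k).$$

**Corollary 2 (Sufficient Condition).** *If $\phi\,\frac{(1-2p)^2}{(1-p)(1+4p)}\ge\frac83\log n$, then $\hat y_{mle}\in\{y^*,-y^*\}$ with probability at least $1-2/n$.*

Both statements are proved in Appendix A.3.

**Tightness of Sufficient and Necessary Conditions.** The series

$$C(p)=\frac1{\log2}\sum_{j\ge1}\frac{\theta_p^{2j}}{2j(2j-1)}$$

has positive coefficients that sum to one, so $C(p)\le\theta_p^2$. Also $(1-p)(1+4p)\le\frac{25}{16}$. Suppose that $m\le Kn\phi$ for a constant $K\ge1$, as for complete graphs, stars and regular expanders. Then Corollary 2 applies whenever $mC(p)\ge\frac{25}6Kn\log n$. By Remark 1, recovery up to sign with probability tending to one requires $mC(p)\ge(\frac12-o(1))n$. The two conditions differ by a factor of order $\log n$.

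### 3.3 Illustration

The proof of Theorem 2 gives the bound with the smaller quantity $\beta_p^{\phi k}$ in place of $h_1(p,\phi k)$. At $p=0.1$, for instance, the exponent per boundary edge is $-\log\beta_p\approx0.51$, compared with $\theta_p^2/\sigma_p\approx0.38$.

## 4 Regime II: Edge and Node Observations

### 4.1 Minimax Lower Bound

With $u$ and $B$ as in Section 3.1, put

$$\lambda=2^{m+n}\,\mathbb E\,\eta\big((1-q)^nu(B)\big),\qquad \lambda'=2^{m+n}\,\eta\big(2^{-n}(1-p)^m\big),\qquad \kappa_2=\frac{\lambda+\lambda'}2.$$

**Theorem 3.** *We have $R_2\ge\max\{f_2,g_2,g_2^*\}$, where*

$$f_2=\frac12\sum_{j=0}^{\Delta}\binom\Delta j\sum_{\ell=0}^1\Big[p^j(1-p)^{\Delta-j}q^\ell(1-q)^{1-\ell}\wedge(1-p)^jp^{\Delta-j}(1-q)^\ell q^{1-\ell}\Big],$$

$$g_2=\frac{n-1}n-\frac mn\,C(p)-C(q),$$

$$g_2^*=g_2+\frac{((m+n)\log2-\kappa_2)\vee0}{n\log2}\;\mathbb I\big[(1-p)^m(1-q)^n\le e^{-1}\big].$$

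The proof, in Appendix A.4, even allows $\lambda\wedge\lambda'$ in place of $\kappa_2$.

**Remark 2.** The constant printed in the arXiv version of LBH equals $(\lambda+2^{-n}\lambda')/2$. Their derivation sums a constant over the $2^n$ values of $c$ and omits the factor $2^n$. Restoring it gives the $\kappa_2$ above. Section 4.3 shows that the theorem is false with the printed constant. This is the only constant we change.

**Corollary 3 (Necessary Condition).** *If $mC(p)+nC(q)\le\frac n2-1$, then $R_2\ge\frac12$.*

*Proof.* The hypothesis says that $g_2\ge\frac12$. ∎

### 4.2 Maximum Likelihood Estimator

Let $0<p,q<\frac12$, so that $\alpha=\log\frac{1-q}q\big/\log\frac{1-p}p$ is defined and positive. Now $\hat y_{mle}$ is any maximizer of $y^\top Xy+\alpha c^\top y$. For $s,t\ge0$, not both zero, let

$$h_2(s,t)=\exp\Big(-\frac{(\theta_ps+\alpha\theta_qt)^2}{D(s,t)}\Big),$$

$$D(s,t)=8p(1-p)s+8q(1-q)\alpha^2t+\tfrac43\big[(1-p)\vee(1-q)\alpha\big](\theta_ps+\alpha\theta_qt).$$

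**Theorem 4.** *We have $\hat y_{mle}=y^*$ with probability at least $1-(A_1\wedge A_2)$, where*

$$A_1=\sum_{k=1}^{\lfloor n/2\rfloor}\binom nkh_1(p,\phi k)+\sum_{k=1}^n\binom nkh_1(q,k),$$

$$A_2=\sum_{k=1}^{\lfloor n/2\rfloor}\binom nkh_2(\phi k,k)+\sum_{k=0}^{\lfloor n/2\rfloor}\binom nkh_2(\phi k,n-k).$$

**Corollary 4 (Sufficient Condition).** *If $h_2(\phi,1)\le n^{-2}$ and $h_2(0,n)\le n^{-1}$, then $\hat y_{mle}=y^*$ with probability at least $1-5/n$.*

After taking logarithms, these hypotheses are the two conditions of LBH. Both statements are proved in Appendix A.5, which also shows that the first sum in $A_1$ can be deleted.

**Tightness of Sufficient and Necessary Conditions.** If $p=q$, then $h_2(s,t)=h_1(p,s+t)$. The first hypothesis of Corollary 4 then implies the second, because $\phi+1\le n$. When $m\le Kn\phi$ with $K\ge1$, the computation of Section 3.2 shows that $(m+n)C(p)\ge\frac{25}6Kn\log n$ is sufficient. Corollary 3 shows that $(m+n)C(p)>\frac n2-1$ is necessary.

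### 4.3 Illustration

Take any connected graph and $p=q=\frac12$. Then $\tau(b)=2^n$ and $\lambda=\lambda'=(m+n)\log2$, so Theorem 3 gives $g_2^*=1-1/n$. The printed constant of Remark 2 would instead give

$$g_2^*=1-\frac1n+\frac{(m+n)(1-2^{-n})}{2n}\ge1+\frac1{8n},$$

since $m+n\ge3$ and $1-2^{-n}\ge\frac34$. This cannot be a lower bound on a probability. By continuity, the printed bound also fails for all $p,q$ sufficiently close to $\frac12$.

## 5 Concluding Remarks

The degree bounds and the guarantees for maximum likelihood both come from one quantity, the overlap between the laws of the data under $y$ and $y^S$. A single overlap bounds the error of every estimator from below, and the sum of the overlaps bounds the error of maximum likelihood from above. The entropy bounds require only Fano's inequality and a spanning tree in addition. We have not revisited the comparison that LBH make with the polynomial-time algorithm of Bello and Honorio (2019).

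## A Supplementary Material

### A.1 Preliminaries

Let $P_y$ be the law of $Z$ given $y^*=y$. For nonempty $S\subseteq\mathcal V$, define the overlap

$$\omega(S)=\sum_zP_y(z)\wedge P_{y^S}(z).$$

Under $P_y$, the observations disagree with $y$ independently, with probability $p$ on edges and $q$ on nodes. Under $P_{y^S}$, these probabilities become $1-p$ on $\partial S$ and $1-q$ on $S$, and are unchanged elsewhere. Hence $\omega(S)$ does not depend on $y$, and the observations outside $\partial S$ and $S$ sum out of it.

**Lemma 1.** *Let $S$ be nonempty.*

*(a) Every estimator has error probability at least $\omega(S)/2$.*

*(b) For every $y$,*

$$P_y\big[\hat y_{mle}=y^S\big]\le\omega(S)\le\beta_p^{|\partial S|}\beta_q^{|S|},$$

*where the factor $\beta_q^{|S|}$ is omitted in Regime I.*

*Proof.* (a) For each $z$, the estimate $\hat y(z)$ differs from at least one of $y$ and $y^S$. Thus $P_y[\hat y\ne y]+P_{y^S}[\hat y\ne y^S]\ge\omega(S)$. Average over $y$.

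(b) The estimator $\hat y_{mle}$ maximizes $P_y(Z)$. Indeed, this probability equals $(1-p)^mr^{(m-y^\top Xy)/2}$ in Regime I and is proportional to $r^{-(y^\top Xy+\alpha c^\top y)/2}$ in Regime II. So $P_y(z)=P_y(z)\wedge P_{y^S}(z)$ whenever $\hat y_{mle}(z)=y^S$, which gives the first inequality.

For the second, $\omega(S)\le\sum_z\sqrt{P_y(z)P_{y^S}(z)}$. This sum factors over the observations. An edge of $\partial S$ contributes $\beta_p$, an observed node of $S$ contributes $\beta_q$, and every other observation contributes $1$. ∎

The next lemma converts these powers into the functions used in the theorems.

**Lemma 2.** *Wherever the right-hand sides are defined, $\beta_p^s\le h_1(p,s)$ and $\beta_p^s\beta_q^t\le h_2(s,t)$ for $s,t\ge0$.*

*Proof.* Write $\theta=\theta_p\in[0,1]$. Then $\beta_p^2=1-\theta^2$ and $\sigma_p=2-\theta^2+\frac13\theta(2-\theta)\ge2-\theta^2$. Since $2j\le2^j$,

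$$-\log\beta_p=\sum_{j\ge1}\frac{\theta^{2j}}{2j}\ge\sum_{j\ge1}\frac{\theta^{2j}}{2^j}=\frac{\theta^2}{2-\theta^2}\ge\frac{\theta^2}{\sigma_p}.$$

This is the first claim.

For the second, note that $\sigma_p=8p(1-p)+\frac43(1-p)\theta_p$. The maximum in $D$ is at least each of its arguments, so $D(s,t)\ge\sigma_ps+\alpha^2\sigma_qt$. By Cauchy–Schwarz,

$$\frac{(\theta_ps+\alpha\theta_qt)^2}{D(s,t)}\le\frac{(\theta_ps+\alpha\theta_qt)^2}{\sigma_ps+\alpha^2\sigma_qt}\le\frac{\theta_p^2s}{\sigma_p}+\frac{\theta_q^2t}{\sigma_q}.$$

Therefore $h_2(s,t)\ge h_1(p,s)h_1(q,t)\ge\beta_p^s\beta_q^t$. ∎

The last lemma is needed only for $g_1^*$ and $g_2^*$.

**Lemma 3.** *There is a function $b$ on $\{-1,1\}^{\mathcal E}$ such that $b(x)$ has the law of $B$ when $x$ is uniform, and*

$$\mathbb P[X=x]\le u(b(x))\le(1-p)^m\qquad\text{for every }x.$$

*Proof.* Fix a spanning tree. Given $x$, let $y$ be the unique labeling with $y_1=1$ and $y_iy_j=x_{ij}$ on the tree. Let $b(x)$ count the edges on which $y_iy_j\ne x_{ij}$. Since $y$ depends only on the entries of $x$ on the tree, for uniform $x$ the other $m-n+1$ edges disagree independently with probability $\frac12$.

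A labeling that disagrees with $x$ on $j$ edges produces $x$ with probability $(1-p)^mr^j$, where $r\le1$. For the labeling $y^S$, we have $j=b(x)$ if $S\in\{\emptyset,\mathcal V\}$, and $j\ge(|\partial S|-b(x))\vee0$ for every $S$. Averaging over the $2^n$ sets $S$ and using (1) gives $\mathbb P[X=x]\le u(b(x))$. Finally, $\tau(b)\le2^n$ because $r\le1$. ∎

### A.2 Proof of Theorem 1

Let $v$ be a node of degree $\Delta$. Grouping the observations by the number $j$ of edges at $v$ that disagree with $y$ gives $\omega(\{v\})=2f_1$. By Lemma 1(a), $R_1\ge f_1$.

Since $y^*$ is uniform on $2^n$ points, Fano's inequality (Cover and Thomas, 2006, Theorem 2.10.1) states that every estimator satisfies

$$\mathbb P[\hat y(Z)\ne y^*]\ge1-\frac{H(Z)-H(Z\mid y^*)+\log2}{n\log2}.\tag{2}$$

By independence of the noise, $H(X\mid y^*)=mH^*(p)$, so (2) reads

$$R_1\ge g_1+\frac{m\log2-H(X)}{n\log2}.$$

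We always have $H(X)\le m\log2$. If $(1-p)^m\le e^{-1}$, then Lemma 3 and the monotonicity of $\eta$ also give

$$H(X)=\sum_x\eta(\mathbb P[X=x])\le\sum_x\eta\big(u(b(x))\big)=\kappa_1.$$

Hence $R_1\ge g_1^*\ge g_1$. ∎

### A.3 Proofs of Theorem 2 and Corollary 2

Condition on $y^*=y$. The objective and the event of success are unchanged by a global sign reversal, so we may replace $\hat y_{mle}$ by its negative whenever it differs from $y$ on more than $n/2$ nodes. Failure then means $\hat y_{mle}=y^S$ for some $S$ with $1\le|S|\le n/2$. By Lemma 1(b), inequality (1) and Lemma 2, this has probability at most

$$\sum_{1\le|S|\le n/2}\beta_p^{|\partial S|}\le\sum_{k=1}^{\lfloor n/2\rfloor}\binom nk\beta_p^{\phi k}\le\sum_{k=1}^{\lfloor n/2\rfloor}\binom nkh_1(p,\phi k).$$

This proves the theorem. The hypothesis of the corollary says that $h_1(p,\phi)\le n^{-2}$. The last sum is then at most

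$$\sum_{k\ge1}\binom nkn^{-2k}\le\sum_{k\ge1}n^{-k}\le\frac2n.\tag{3}$$

∎

### A.4 Proof of Theorem 3

Let $v$ be a node of degree $\Delta$. Group the observations by the number $j$ of edges at $v$ that disagree with $y$ and by $\ell=\mathbb I[c_v\ne y_v]$. This gives $\omega(\{v\})=2f_2$, so $R_2\ge f_2$ by Lemma 1(a).

Since $H(Z\mid y^*)=mH^*(p)+nH^*(q)$, inequality (2) reads

$$R_2\ge g_2+\frac{(m+n)\log2-H(Z)}{n\log2},$$

and we always have $H(Z)\le(m+n)\log2$.

Given $y^*$, the observations $X$ and $c$ are independent, and their point probabilities are at most $(1-p)^m$ and $(1-q)^n$. Unconditionally, $c$ is uniform. With Lemma 3, this gives

$$\mathbb P[X=x,\,c=w]\le(1-q)^n\,\mathbb P[X=x]\le(1-q)^nu(b(x)),$$

$$\mathbb P[X=x,\,c=w]\le(1-p)^m\,\mathbb P[c=w]=2^{-n}(1-p)^m.$$

Both right-hand sides are at most $(1-p)^m(1-q)^n$. If this number is at most $e^{-1}$, we may apply $\eta$ and sum over $(x,w)$ to obtain $H(Z)\le\lambda\wedge\lambda'\le\kappa_2$. Hence $R_2\ge g_2^*\ge g_2$. ∎

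### A.5 Proofs of Theorem 4 and Corollary 4

By Lemma 1(b),

$$\mathbb P[\hat y_{mle}\ne y^*]\le\sum_{S\ne\emptyset}\beta_p^{|\partial S|}\beta_q^{|S|}.$$

Since $\beta_p\le1$, Lemma 2 bounds this by $\sum_{k=1}^n\binom nkh_1(q,k)\le A_1$.

Alternatively, write $|S|=k$ or $|S|=n-k$ with $k\le n/2$. Then (1) gives

$$\mathbb P[\hat y_{mle}\ne y^*]\le\sum_{k=1}^{\lfloor n/2\rfloor}\binom nk\beta_p^{\phi k}\beta_q^k+\sum_{k=0}^{\lfloor n/2\rfloor}\binom nk\beta_p^{\phi k}\beta_q^{n-k},\tag{4}$$

which is at most $A_2$ by Lemma 2. This proves the theorem.

Under the hypotheses of the corollary, Lemma 2 gives $\beta_p^\phi\beta_q\le n^{-2}$ and $\beta_q^n\le n^{-1}$. Since $\beta_q^{n-k}\le\beta_q^k$ for $k\le n/2$, inequalities (4) and (3) yield

$$\mathbb P[\hat y_{mle}\ne y^*]\le\beta_q^n+2\sum_{k\ge1}\binom nk\big(\beta_p^\phi\beta_q\big)^k\le\frac5n.$$

∎
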